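# Private Density Estimation from Robust Estimators under Adaptive and Oblivious Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

In parameter estimation, a robust estimator can often be turned into a differentially private one with little increase in the sample size. The known transformations compare volumes in a finite-dimensional parameter space, so they do not apply to general density estimation. In this paper, we ask whether robustness alone implies privacy at nearly the same sample size, for an arbitrary class of densities under the total variation loss. The answer depends on the adversary. If an estimator with sample size $n$ is robust to adaptive contamination, we construct an $(\varepsilon,\delta)$-private robust estimator with sample size $O(n\varepsilon^{-1}\log(1/\delta)\log\log(n/\delta))$. No condition on dimension, volume or covering numbers is needed, and the overhead is optimal up to the doubly logarithmic factor. For oblivious contamination, that is, agnostic learning, no such transformation exists. For every $K\ge2$, we give classes that are agnostically learnable to every accuracy $\alpha$ from $D/\alpha^2$ samples, while any private learner with approximation factor $K$ needs $D^{1+\Omega(1/\log K)}$ samples at constant accuracy. Even on uncontaminated data, an overhead of $2^{\Omega(\sqrt{\log D})}$ can be necessary.

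## 1 Introduction

Robustness and differential privacy both limit the influence of a few observations on an estimate. A robust estimator stays accurate when a fraction of the sample is replaced. A private estimator has nearly the same output distribution when one observation is replaced. Robust density estimators are available for very general models, so it is natural to ask whether each of them yields a private estimator with comparable sample size.

### 1.1 Background

Differential privacy was introduced in [1], and Dwork and Lei [2] related it to robust statistics. Hopkins, Kamath, Majid and Narayanan [3] and Asi, Ullman and Zakynthinou [4] gave black-box transformations from robust to private estimators. Both use the inverse sensitivity mechanism [5], whose cost is governed by a ratio of volumes in the parameter space.

Ashtiani, Majid and Narayanan [6] pointed out that this reduction is confined to finite-dimensional parameter estimation and does not apply directly to density estimation. A class of densities need not have a parameter space. Moreover, a small total variation ball may have no finite cover at a smaller radius, because a component of small weight can be placed anywhere. This leaves the following problem.

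> Suppose that a class of densities is robustly learnable in total variation from $n$ samples. Is it privately learnable, with comparable error, from $n\cdot\mathrm{polylog}(n/\delta)/\varepsilon$ samples?

We settle this problem for the two standard models of contamination. The answer is positive when the adversary may inspect the sample. It is negative when the adversary only perturbs the sampling distribution. Table 1 summarizes the results.

**Table 1.** Worst-case private sample size at constant accuracy, over classes that have robust estimators with sample size $D/\alpha^2$. Here $\varepsilon=1$ and $\delta=1/D$. The approximation factor $K$ of the private estimator is any sufficiently large constant.

| Given estimator | Data of the private estimator | Lower bound | Upper bound |
|---|---|---|---|
| adaptively robust | clean or contaminated | $\Omega(D\log D)$ | $O(D\log D\log\log D)$ |
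| obliviously robust | contaminated | $D^{1+\Omega(1/\log K)}$ | $\widetilde O(D^{3/2})$ |
| obliviously robust | clean | $D\,2^{\Omega(\sqrt{\log D})}$ | $\widetilde O(D^{3/2})$ |

### 1.2 Related Works

We review earlier work on private distribution learning and on contamination models, and then identify the tools that we borrow.

#### Private Distribution Learning

General private learners have been built from finite or locally small covers [7, 8] and from stable lists of candidates [9]. These are structural conditions that must be verified for each model. Bun, Kamath, Mouzakis and Singhal [10] gave a class that is learnable to a fixed error but not privately learnable to the same error. Recently, Afzali et al. [11] proved that every learnable class is privately learnable.

Our question concerns the sample size. Theorem 6 preserves it up to a nearly optimal factor, assuming only adaptive robustness. Theorem 9 shows that no theorem starting from a realizable or agnostic learner can preserve it up to polylogarithmic factors.

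#### Adaptive and Oblivious Contamination

Blanc and Valiant [12] showed that the two adversaries are equivalent if the sample size may grow polynomially in $n$ and in the logarithm of the domain size. Lechner, Bie and Kamath [13] separated them for distribution learning with additive contamination. We show that the same distinction decides whether privacy is nearly free.

#### Stability and Fingerprinting

The upper bound uses the inverse sensitivity score [3–5], stability from strong convexity [14], and sample-and-aggregate [15]. Private aggregation of several predicted distributions is also studied in [16], and doubly exponential decay appears in the bounded-noise mechanism of [17]. Our main step is to regularize the score by a squared norm that is defined for every class of densities. This step replaces the volume argument.

The lower bound uses Tardos's prior [18], fingerprinting arguments for privacy [19, 20], and secret sharing [21]. The idea of a light component that reveals a heavy one comes from the trapdoor construction of [10]. A light trapdoor can be erased by contamination, so we use a hierarchy of trapdoors, each opened by a collision in the sample.

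#### Organization

Section 2 defines the two models of contamination. Section 3 constructs a private sampler. Section 4 gives the transformation for adaptively robust estimators, and Section 5 gives the lower bounds for obliviously robust ones. Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2 Robustness and Privacy in Density Estimation

### 2.1 Notations and Definitions

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\mu$. The model $\mathcal Q$ is any class of distributions with densities with respect to $\mu$. The total variation distance is denoted by $\mathrm{TV}$. For $S,S'\in\mathcal X^n$, let $\mathrm d(S,S')$ be the fraction of positions in which they differ. The datasets are *neighbors* if they differ in at most one position.

An estimator $A$ with sample size $n$ is a measurable, possibly randomized map from $\mathcal X^n$ to densities. It is *proper* if its values lie in $\mathcal Q$. We write

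$$R_A(S,Q)=\mathbb E\,[\mathrm{TV}(A(S),Q)],$$

where the expectation is over the internal randomness of $A$. Infima and suprema over datasets are universally measurable, which suffices for all expectations below.

A randomized map $M$ is *$(\varepsilon,\delta)$-private* if $\Pr(M(S)\in E)\le e^\varepsilon\Pr(M(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. If $S$ and $S'$ differ in at most $j$ positions and $0\le g\le H$, iterating the definition gives the group privacy bound

$$\mathbb E\,g(M(S))\le e^{j\varepsilon}\big(\mathbb E\,g(M(S'))+H\delta/\varepsilon\big).\tag{1}$$

### 2.2 Two Models of Contamination

**Definition 1.** Let $\alpha>0$ and $\kappa\ge1$, and let $A$ be an estimator with sample size $n$.

- $A$ is *obliviously $(\alpha,\kappa)$-robust* if, for every $Q\in\mathcal Q$ and every distribution $P$,
$$\mathbb E_{S\sim P^n}R_A(S,Q)\le\alpha+\kappa\,\mathrm{TV}(P,Q).$$
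- $A$ is *adaptively $(\alpha,\kappa)$-robust* if $\mathbb E_{S\sim Q^n}\,e(S,Q)\le\alpha$ for every $Q\in\mathcal Q$, where
$$e(S,Q)=\sup_{S'\in\mathcal X^n}\{R_A(S',Q)-\kappa\,\mathrm d(S,S')\}.$$

By the triangle inequality, oblivious robustness is the same as agnostic learning, up to a change of one in the approximation factor. Adaptive robustness is the usual guarantee in the strong contamination model.

**Lemma 1.** *An adaptively $(\alpha,\kappa)$-robust estimator is obliviously $(\alpha,\kappa)$-robust.*

*Proof.* Couple $S\sim Q^n$ and $S'\sim P^n$ so that $\mathbb E\,\mathrm d(S,S')=\mathrm{TV}(P,Q)$. Then take expectations in $R_A(S',Q)\le e(S,Q)+\kappa\,\mathrm d(S,S')$. ∎

Minimum distance estimators in the style of Yatracos [22] are adaptively robust. For a class $\mathcal G$ of $[0,1]$-valued functions, put $\|P-Q\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mathbb E_Pg-\mathbb E_Qg|$. Let $P_S$ be the empirical distribution of $S$.

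**Lemma 2.** *Suppose that $\mathrm{TV}(Q,Q')\le\|Q-Q'\|_{\mathcal G}+\xi$ and $\mathbb E_{S\sim Q^n}\|P_S-Q\|_{\mathcal G}\le\xi$ for all $Q,Q'\in\mathcal Q$. Then an estimator that minimizes $\|Q-P_S\|_{\mathcal G}$ over $\mathcal Q$ up to $\xi$ is adaptively $(4\xi,2)$-robust.*

*Proof.* On input $S'$, its distance to $Q$ is at most $2\xi+2\|P_{S'}-Q\|_{\mathcal G}$. This is at most $2\xi+2\|P_S-Q\|_{\mathcal G}+2\,\mathrm d(S,S')$. ∎

## 3 Private Sampling from Stable Profiles

This section shows how to release $n$ synthetic observations privately. The proofs are in Appendix A.

### 3.1 Definition and Some Properties

Let $\Omega=\mathcal X\times(0,\infty)$, equipped with the product of $\mu$ and Lebesgue measure.

**Definition 2.** A *profile* is a measurable function $f:\Omega\to[0,1]$ with $\int f=1$. The profile of a distribution $Q$ with density $q$ is $f_Q(x,y)=\mathbf 1[y<q(x)]$. A map $S\mapsto f_S$ from datasets to profiles is *$\sigma$-stable* if $\|f_S-f_{S'}\|_2\le\sigma$ for all neighbors $S,S'$.

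Integration over $y$ gives

$$\langle f_Q,f_{Q'}\rangle=1-\mathrm{TV}(Q,Q'),\qquad \|f_Q-f_{Q'}\|_1=2\,\mathrm{TV}(Q,Q').\tag{2}$$

Thus profiles are bounded even when the densities are not. Since $\|f-f'\|_2^2\le\|f-f'\|_1\le2$, every map to profiles is $\sqrt2$-stable.

### 3.2 Privacy and Accuracy of the Sampler

Put

$$\tau=\ln(2/\delta),\qquad L=2+2\ln(128n/\delta),\qquad\gamma=4\ln L.$$

Let $\psi(s)=\exp\{\gamma(1/2-s)_+\}$, and define the continuous nondecreasing function

$$\phi(s)=\begin{cases}4s\,e^{1-L},&0\le s\le1/4,\\ e^{1-\psi(s)},&1/4\le s\le1.\end{cases}$$

Note that $\phi(s)=1$ for $s\ge1/2$. The sampler works as follows.

1. Split the data into $k$ batches $S_1,\dots,S_k$, and put $\bar f=k^{-1}\sum_j f_{S_j}$.
2. Draw a Poisson process on $\Omega$ with intensity $4n\,\phi(\bar f)$.
3. If it has fewer than $n$ points, report failure. Otherwise, order the points at random and return the $\mathcal X$-coordinates of the first $n$.

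**Proposition 3.** *If $S\mapsto f_S$ is $\sigma$-stable and $k\ge10\gamma\varepsilon^{-1}(\tau+2\sigma\sqrt{n\tau})$, then the sampler is $(\varepsilon,\delta)$-private.*

**Lemma 4.** *Let $A$ be obliviously $(\alpha,\kappa)$-robust with sample size $n\ge4\ln(1/\alpha)$. Let $\widehat Q$ be the result of applying $A$ to the output of the sampler, or a fixed member of $\mathcal Q$ on failure. Then, given $\bar f$, every $Q\in\mathcal Q$ satisfies*

$$\mathbb E\,\mathrm{TV}(\widehat Q,Q)\le2\alpha+3\kappa\|\bar f-f_Q\|_1 .$$

Hence a logarithmic number of batches suffices if we can find an accurate profile with $\sigma=O(n^{-1/2})$.

## 4 Private Estimation under Adaptive Contamination

The proofs for this section are in Appendix B.

### 4.1 Regularized Profiles

Let $A$ be adaptively $(\alpha,\kappa)$-robust with sample size $n$. Define the score

$$s_S(Q)=\inf_{S'\in\mathcal X^n}\{R_A(S',Q)+\kappa\,\mathrm d(S,S')\}.$$

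Fix a countable dense subset of $\mathcal Q$. Let $\mathcal R$ be the countable set of finitely supported distributions on this subset with rational weights. For $\rho\in\mathcal R$, put $f_\rho=\mathbb E_{Q\sim\rho}f_Q$ and

$$J_S(\rho)=3\,\mathbb E_{Q\sim\rho}\,s_S(Q)+\|f_\rho\|_2^2 .$$

Let $\rho_S$ be the first element of $\mathcal R$, in a fixed enumeration, that minimizes $J_S$ up to $\zeta=\min\{\alpha,\kappa/n\}$. We set $f_S=f_{\rho_S}$.

By (2), the regularizer equals $1-\mathbb E_{Q,Q'\sim\rho}\mathrm{TV}(Q,Q')$. It rewards mixtures that are spread out, but the reward is at most twice their mean distance from the target. A constant weight on the score is therefore enough to keep the solution accurate.

**Lemma 5.** *The map $S\mapsto f_S$ is $4\sqrt{\kappa/n}$-stable. For every $S$ and every $Q\in\mathcal Q$,*

$$\|f_S-f_Q\|_1\le12\,e(S,Q)+2\alpha .$$

### 4.2 Sample Complexity

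**Theorem 6.** *Suppose that $\mathcal Q$ has an adaptively $(\alpha,\kappa)$-robust estimator $A$ with sample size $n\ge4\ln(1/\alpha)$. Then $\mathcal Q$ has an $(\varepsilon,\delta)$-private, adaptively $(44\kappa\alpha,36\kappa^2)$-robust estimator with sample size*

$$N=n\left\lceil\frac{10\gamma}{\varepsilon}\big(\tau+8\sqrt{\kappa\tau}\big)\right\rceil=O\!\left(\frac{\sqrt\kappa\,n}{\varepsilon}\,\log\frac2\delta\,\log\log\frac{16n}{\delta}\right).$$

*It is proper if $A$ is proper.*

The factor $\varepsilon^{-1}\log(1/\delta)$ cannot be made additive. The next proposition follows from the standard group privacy argument; a related bound for Gaussian mixtures is given in [6].

**Proposition 7.** *Let $\mathcal Q$ consist of the uniform distributions on the sets $\{(i,y_i):1\le i\le d\}$, $y\in\mathbb N^d$. For $\alpha\in(0,1)$, it has an adaptively $(\alpha,4)$-robust estimator with $n=\lceil8d\ln(1/\alpha)\rceil$. Any $(\varepsilon,\delta)$-private estimator with expected error at most $1/2$ on every member has sample size $N\ge\frac{d}{4\varepsilon}\ln\frac{\varepsilon}{4\delta}$.*

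Theorem 6 also applies to infinite-dimensional models with unbounded parameters.

**Example 1.** Consider the densities proportional to $\exp\{\theta^{T}F(x)+u(x)\}$. Here $F:\mathcal X\to\mathbb R^d$ is fixed, and $\theta$ is restricted only by integrability. The function $u$ lies in the ball of radius $r\ge1$ of a reproducing kernel Hilbert space whose kernel is bounded by one.

Let $\mathrm{sig}$ be the logistic function. Kanamori, Yokoyama and Kawashima [23] showed that, for $\xi\in(0,1)$, the smoothed test $g=\mathrm{sig}(\xi^{-1}\ln(q/q'))$ satisfies

$$\mathbb E_Qg-\mathbb E_{Q'}g\ge\mathrm{TV}(Q,Q')-\xi.$$

In our model, $g=\mathrm{sig}(a+u)$, where $a$ is affine in $F$ and $\|u\|\le2r/\xi$. Clipping $a$ to $[-H,H]$ with $H=2r/\xi+\ln(1/\xi)$ changes $g$ by at most $\xi$. By the contraction inequality and the standard bounds for halfspaces and Hilbert balls, the clipped tests have Rademacher complexity $O(H\sqrt{d/n})$.

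Lemma 2 therefore gives an adaptively $(\alpha,2)$-robust estimator with $n=O(dr^2/\alpha^4)$. Theorem 6 gives a private robust estimator with sample size $\widetilde O(dr^2\log(1/\delta)/(\alpha^4\varepsilon))$, uniformly over $F$, $\mu$ and the kernel.

## 5 Private Estimation under Oblivious Contamination

The proofs for this section are in Appendix C.

### 5.1 Upper and Lower Bounds

Without adaptive robustness, we can still run the sampler with $\sigma=\sqrt2$. We record the resulting bound for comparison.

**Proposition 8.** *Suppose that $\mathcal Q$ has an obliviously $(\alpha,\kappa)$-robust estimator with sample size $n\ge4\ln(1/\alpha)$. Then it has an $(\varepsilon,\delta)$-private, obliviously $(8\kappa\alpha,6\kappa^2)$-robust estimator with sample size $n\lceil10\gamma\varepsilon^{-1}(\tau+3\sqrt{n\tau})\rceil$.*

A polynomial overhead is unavoidable, whatever constant approximation factor the private estimator is allowed.

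**Theorem 9.** *Say that $\mathcal Q$ has agnostic complexity at most $D$ if, for every $\alpha\in(0,1)$, it has a proper, obliviously $(\alpha,35)$-robust estimator with sample size at most $D/\alpha^2$.*

*(a) For every $K\ge1$ and infinitely many $D$, there is a finite class of agnostic complexity at most $D$ for which every $(1,1/D)$-private, obliviously $(1/4,K)$-robust estimator has sample size at least*

$$D^{\,1+1/(4\log_2K+12)}.$$

*(b) For infinitely many $D$, there is a finite class of agnostic complexity at most $D$ for which every $(1,1/D)$-private estimator with expected error at most $0.4$ on uncontaminated data has sample size at least*

$$D\cdot2^{\sqrt{\log_2D}/10}.$$

*Both lower bounds hold for improper estimators.*

### 5.2 Construction of the Hard Class

Fix an integer $t\ge1$ and a power of two $h\ge4^{t+4}$. Put

$$b=h^4,\qquad n=h^{4t-2},\qquad w=2^{-t-1}.$$

Fix an integer $0\le r\le b^t$ and a finite field $\mathbb F$ with $|\mathbb F|\ge200\,b^t$.

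Consider the complete $b$-ary tree of depth $t$. A node at depth $j$ has mass $\pi_j=2^jw/b^j$. All nodes together have mass $1-w$, and the leaves have mass $1/2$. An internal node at depth $j$ owns $B_j=(n\pi_j)^2/512$ *buckets*. For $j<t$, the number $n\pi_j$ is a power of two and is at least $h^2/4$, so $B_j$ is an integer.

We define a *description* $\theta_v$ of each node, starting from the leaves.

- For a leaf $v$, it is a symbol $y_v\in\mathbb F$.
- For an internal node $u$ at depth $j$, it consists of the descriptions of the children and, for each bucket $c$ of $u$, a *row* $X_c\in\{0,1\}^b$ and a *pad* $a_c\in\mathbb F^{d_j}$. The entries $X_{c,v}$ of the row are indexed by the children $v$.

The *message* $m_c\in\mathbb F^{d_j}$ is a fixed injective encoding of the list $((v,\theta_v):X_{c,v}=1)$, where $d_j$ is large enough for this encoding. Finally, the *key polynomial* is

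$$\Psi(z)=\mathrm{enc}(\theta_{\mathrm{root}})\,z^r+\sum_{i<r}g_iz^i.$$

Here $\mathrm{enc}$ is an injective encoding into a vector space over $\mathbb F$, and the $g_i$ are arbitrary vectors in that space.

An observation is a pair of an *address* and a *label*, generated as follows.

| Address | Probability | Label |
|---|---|---|
| a leaf $v$ | $\pi_t$ | $y_v$ |
| $(c,z)$, with $c$ a bucket at depth $j$ and $z\in\mathbb F$ | $\pi_j/(B_j\lvert\mathbb F\rvert)$ | $a_c+z\,m_c$ |
| a key address $z\in\mathbb F$ | $w/\lvert\mathbb F\rvert$ | $\Psi(z)$ |

The class $\mathcal Q_{t,h,r}$ consists of all such distributions in which every row has at least $7b/8$ ones. We write $Q^\circ$ for $Q$ with all key labels replaced by zero. Thus $\mathrm{TV}(Q^\circ,Q)\le w$.

One observation from a bucket reveals nothing about its message. Two observations with different $z$ reveal the message, and hence most subtrees below the node. An oblivious adversary must remove a constant fraction of the node's mass to prevent such a collision. However, a sample of size $kn$ has only $O(k^2)$ expected collisions at each node, and a private estimator needs about $\sqrt b/t$ of them. The next two lemmas make this precise.

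**Lemma 10.** *Put $\Lambda=69+2\ln n$, $\ell_0=4b^{t-1}$ and $\ell_1=\max\{\ell_0,r+1\}$. For every $\alpha\in(0,1)$, the class $\mathcal Q_{t,h,r}$ has proper estimators $A_0$ and $A_1$, with sample size at most $4n/\alpha^2$, such that*

- *$A_0$ is obliviously $(8w+\alpha/2,\ 19)$-robust;*
- *$A_1$ is obliviously $(\Lambda\ell_1\alpha^{3/2}/n,\ 35)$-robust.*

**Lemma 11.** *Let $M$ be a $(1,h^{-2})$-private estimator with sample size $N\le nh/(2^{10}\sqrt t)$. Then some $Q\in\mathcal Q_{t,h,r}$ satisfies*

$$\mathbb E_{S\sim(Q^\circ)^N}R_M(S,Q)>0.4 .$$

*If also $N\le r$, the same conclusion holds with $S\sim Q^N$.*

## 6 Concluding Remarks

We determined which of the two standard notions of robustness implies privacy at nearly the same sample size in density estimation. Adaptive robustness does so for every class of densities. Oblivious robustness does not, for any constant approximation factor.

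We have not determined the exact overhead in the oblivious model. For a large constant $K$, the worst-case exponent lies between $1+\Omega(1/\log K)$ and $3/2$. We also do not know whether the doubly logarithmic factor in Theorem 6 is needed. Finally, our transformation concerns the sample size only, and we make no claim about its running time.

## Appendix A Proofs in Section 3

### A.1 Proof of Proposition 3

It suffices to show that the Poisson process is private. Let $\bar f$ and $\bar f'$ come from neighboring datasets, and put $\Delta=|\bar f-\bar f'|$. Only one batch changes, so

$$\Delta\le1/k,\qquad\int\Delta^2\le\sigma^2/k^2.$$

Write $\lambda=4n\phi(\bar f)$ and $\lambda'=4n\phi(\bar f')$. The assumption on $k$ implies $\gamma/k\le1/(10\tau)<1/6$ and $k>4$.

*The region of low intensity.* Let $\Omega_0=\{\min(\bar f,\bar f')<1/4\}$. On $\Omega_0$ we have $\bar f\le1/4+1/k$. Since $\psi(1/4+1/k)=Le^{-\gamma/k}\ge L/2$, it follows that $\phi(\bar f)\le4\bar f e^{1-L/2}$ on $\Omega_0$. Hence

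$$\int_{\Omega_0}\lambda\le16n\,e^{1-L/2}=\delta/8,$$

and the same holds for $\lambda'$. Each process is therefore within total variation $\delta/8$ of its restriction to $\Omega_1=\Omega\setminus\Omega_0$. As $(1+e^\varepsilon)\delta/8\le\delta/2$, it remains to prove the privacy inequality with parameters $(\varepsilon,\delta/2)$ for the restrictions.

*The privacy loss on $\Omega_1$.* Put $\omega=\ln(\lambda/\lambda')=\psi(\bar f')-\psi(\bar f)$. Since $\ln\psi$ is $\gamma$-Lipschitz and $\gamma\Delta\le1$,

$$|\omega|\le\psi(\bar f)(e^{\gamma\Delta}-1)\le2\gamma\,\psi(\bar f)\,\Delta.$$

The log-likelihood ratio of the restricted processes is $Z=\sum_x\omega(x)-\int_{\Omega_1}(\lambda-\lambda')$, where the sum is over the points. Put $\beta=2\tau/\varepsilon\ge1$. Under intensity $\lambda$, the exponential formula for Poisson processes gives

$$\ln\mathbb Ee^{\beta Z}=\int_{\Omega_1}\lambda\,\big(e^{\beta\omega}-1-\beta+\beta e^{-\omega}\big)\le\int_{\Omega_1}\lambda\,\beta^2\omega^2e^{\beta|\omega|}.$$

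The inequality is Taylor's theorem: the bracket and its derivative vanish at $\omega=0$, and its second derivative is at most $2\beta^2e^{\beta|\omega|}$.

Since $k\ge4\gamma\beta$, we have $\beta|\omega|\le\psi(\bar f)/2$. Also $\sup_{s\ge0}s^2e^{1-s/2}=16/e<6$. Therefore

$$\ln\mathbb Ee^{\beta Z}\le16n\gamma^2\beta^2\int_{\Omega_1}\psi(\bar f)^2e^{1-\psi(\bar f)/2}\Delta^2\le\frac{96\,n\gamma^2\beta^2\sigma^2}{k^2}\le\tau,$$

where the last step uses $k\ge20\gamma\sigma\sqrt{n\tau}/\varepsilon$. By Markov's inequality, $\Pr(Z>\varepsilon)\le e^{\tau-\beta\varepsilon}=\delta/2$. This gives the required inequality. ∎

### A.2 Proof of Lemma 4

Put $a=\frac12\|\bar f-f_Q\|_1$. If $a>1/4$, the claimed bound exceeds one, so assume $a\le1/4$. Both profiles have integral one, and hence

$$\int_{\{f_Q=0\}}\bar f=\int_{\{f_Q=1\}}(1-\bar f)=a.$$

We have $\phi(s)\le4s$ and $1-\phi(s)\le2(1-s)$. It follows that $\|\phi(\bar f)-f_Q\|_1\le6a$, and that $I=\int\phi(\bar f)\ge1-2a\ge1/2$.

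The number of points is Poisson with mean at least $2n$. The sampler therefore fails with probability at most $e^{-n/4}\le\alpha$. Given success, its output is i.i.d. from the $\mathcal X$-marginal $P$ of $\phi(\bar f)/I$, and

$$\mathrm{TV}(P,Q)\le\tfrac12\big(|1-I|+\|\phi(\bar f)-f_Q\|_1\big)\le6a.$$

The robustness of $A$ bounds the expected error by $2\alpha+6\kappa a$. ∎

## Appendix B Proofs in Section 4

### B.1 Proof of Lemma 5

Let $S,S'$ be neighbors. Then $|s_S-s_{S'}|\le\kappa/n$, so $|J_S-J_{S'}|\le3\kappa/n$. Consequently,

$$J_S(\rho_{S'})\le\inf J_S+\zeta+6\kappa/n.$$

The midpoint of $\rho_S$ and $\rho_{S'}$ belongs to $\mathcal R$. By the parallelogram law,

$$\inf J_S\le\frac{J_S(\rho_S)+J_S(\rho_{S'})}2-\frac{\|f_S-f_{S'}\|_2^2}4\le\inf J_S+\zeta+\frac{3\kappa}n-\frac{\|f_S-f_{S'}\|_2^2}4 .$$

Thus $\|f_S-f_{S'}\|_2^2\le16\kappa/n$.

Now fix $Q\in\mathcal Q$ and write $e_0=e(S,Q)$. For any $Q'$ and any dataset $S'$,

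$$R_A(S',Q')+\kappa\,\mathrm d(S,S')\ge\mathrm{TV}(Q',Q)-R_A(S',Q)+\kappa\,\mathrm d(S,S')\ge\mathrm{TV}(Q',Q)-e_0.$$

Hence $s_S(Q')\ge\mathrm{TV}(Q',Q)-e_0$. Put $a=\mathbb E_{Q'\sim\rho_S}\mathrm{TV}(Q',Q)$. By (2) and the triangle inequality, $\|f_S\|_2^2\ge1-2a$. Therefore

$$J_S(\rho_S)\ge1+a-3e_0.$$

On the other hand, $s_S(Q)\le R_A(S,Q)\le e_0$, and $s_S$ is 1-Lipschitz in total variation. Point masses at distributions approaching $Q$ show that $\inf J_S\le1+3e_0$. Thus $a\le6e_0+\alpha$. Finally, (2) and convexity give $\|f_S-f_Q\|_1\le2a$. ∎

### B.2 Proof of Theorem 6

Let $M$ run the sampler with the profiles of Lemma 5 on $k=N/n$ batches of size $n$, and then apply $A$ as in Lemma 4. It is private by Proposition 3.

Let $S,S'\in\mathcal X^N$. Lemmas 1, 4 and 5 give

$$R_M(S',Q)\le8\kappa\alpha+\frac{36\kappa}k\sum_je(S'_j,Q)\le8\kappa\alpha+\frac{36\kappa}k\sum_je(S_j,Q)+36\kappa^2\,\mathrm d(S,S').$$

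The second step holds because $e(\cdot,Q)$ is $\kappa$-Lipschitz with respect to $\mathrm d$. Subtract the last term, take the supremum over $S'$, and average over $S\sim Q^N$. The result is at most $44\kappa\alpha$. ∎

### B.3 Proof of Proposition 7

Estimate each $y_i$ by the most frequent label at index $i$. The error is the fraction of wrong indices. An index has fewer than $n/(2d)$ clean observations with probability at most $e^{-n/(8d)}\le\alpha$. Any other index can be wrong only after at least $n/(2d)$ removals and insertions at that index. Each replacement is one removal and one insertion, so the fraction of such indices is at most $4\,\mathrm d(S,S')$.

For the lower bound, draw $y$ uniformly from $\{1,\dots,m\}^d$. For the output $\widehat P$, put $Y_i=\min\{1,d\,\widehat P(i,y_i)\}$. The error equals $1-d^{-1}\sum_iY_i$.

With probability at least $3/4$, index $i$ occurs at most $4N/d$ times. Replacing these observations by a fixed point makes the data independent of $y_i$. By (1),

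$$\mathbb EY_i\le\tfrac14+e^{4N\varepsilon/d}(d/m+\delta/\varepsilon).$$

Some $i$ has $\mathbb EY_i\ge1/2$. Letting $m\to\infty$ proves the claim. ∎

## Appendix C Proofs in Section 5

### C.1 Proof of Proposition 8

Use the profile $f_{A(S_j)}$ for batch $j$. For every fixed value of the internal randomness, each batch map is $\sqrt2$-stable. The proof of Proposition 3 uses only the stability of the batch that changes, so the sampler is private.

For data drawn from $P$, equation (2) gives $\mathbb E\|\bar f-f_Q\|_1\le2\alpha+2\kappa\,\mathrm{TV}(P,Q)$. Now apply Lemma 4. ∎

### C.2 Proof of Lemma 10

Fix a member $Q$ and a distribution $P$, and put $\eta=\mathrm{TV}(P,Q)$. Let $m=\lceil n/\alpha^2\rceil$. Both estimators use two independent samples of size $m$, and $2m\le4n/\alpha^2$.

*Step 1: the estimators.* Let $\ell=\ell_i$ for $A_i$. Consider the sets $T$ of at most $\ell$ points of the first sample that lie in the support of some member of the class. For each such $T$, let $Q_T$ be the first such member in a fixed order. There are at most $(m+1)^\ell$ candidates. The estimator returns a candidate $\widehat Q$ whose support misses the fewest points of the second sample.

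Let $p_T$ and $\widehat p_T$ be the $P$-probability and the empirical frequency of missing the support of $Q_T$. All members have the same address distribution and deterministic labels, so $|p_T-\mathrm{TV}(Q_T,Q)|\le\eta$. Given the first sample,

$$\mathbb E\exp\{m(p_T/2-\widehat p_T)\}\le1,$$

because $1-e^{-1}\ge1/2$. Hence $\mathbb E\max_T(p_T/2-\widehat p_T)\le\ell\ln(m+1)/m$. It follows that

$$\mathbb E\,\mathrm{TV}(\widehat Q,Q)\le2\,\mathbb E\min_T\mathrm{TV}(Q_T,Q)+3\eta+\frac{2\ell\ln(m+1)}m.\tag{3}$$

*Step 2: collisions.* Let $P_0$ be the pointwise minimum of $P$ and $Q$. It has mass $1-\eta$. By thinning, the first sample contains a Poisson process with intensity $(n/2)P_0$, except when a Poisson variable of mean $n/2$ exceeds $m$. This exception has probability at most $2/n\le w$. We analyze the Poisson process.

Call an internal node *damaged* if $P_0$ gives its buckets less than half of the node's mass. The damaged nodes have total mass at most $2\eta$.

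Fix an undamaged node at depth $j$, and write $s=n\pi_j$ and $B=B_j$. Let $\lambda_{c,z}$ be the intensity at address $(c,z)$, and let $\lambda_c=\sum_z\lambda_{c,z}$. Then

$$\lambda_{c,z}\le\frac{s}{2B|\mathbb F|},\qquad\lambda_c\le\frac s{2B}=\frac{256}s\le1,\qquad\sum_c\lambda_c\ge\frac s4.$$

Bucket $c$ receives exactly two points, with different $z$, with probability $\frac12e^{-\lambda_c}(\lambda_c^2-\sum_z\lambda_{c,z}^2)$. By the Cauchy–Schwarz inequality, the sum of these probabilities is at least

$$\frac1{2e}\left(\frac{s^2}{16B}-\frac{s^2}{4B|\mathbb F|}\right)\ge\frac8e>\ln8.$$

The buckets are independent, so the node has such a pair with probability at least $7/8$.

*Step 3: propagation along the tree.* Let $T$ contain the first such pair of each internal node that has one. There are at most $2b^{t-1}$ internal nodes, so $|T|\le\ell_0$. The set $T$ lies in the support of $Q$, so $Q_T$ is defined.

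A pair in bucket $c$ determines $m_c$. We call the children $v$ with $X_{c,v}=1$ *revealed*. The labels of $Q_T$ and $Q$ agree on the whole subtree of every revealed node.

Let $E_j$ be the expected mass of the nodes at depth $j$ that lie in no revealed subtree. We have $E_0=w$. At an undamaged node, the expected fraction of unrevealed children is at most $1/8+1/8=1/4$. Different nodes are independent, and the children of a node together have twice its mass. Thus

$$E_{j+1}\le\tfrac12E_j+2\,(\text{mass of the damaged nodes at depth }j).$$

Summing over $j$ gives $\sum_jE_j\le2w+8\eta$. Adding the mass of the key addresses and the exceptional probability from Step 2, we obtain

$$\mathbb E\min_T\mathrm{TV}(Q_T,Q)\le4w+8\eta.\tag{4}$$

*Step 4: the key polynomial.* For $\ell=\ell_1$, we claim that

$$\mathbb E\min_T\mathrm{TV}(Q_T,Q)\le16\eta+32\ell_1/m.\tag{5}$$

This follows from (4) if $\eta\ge w/2$ or $mw<8(r+1)$. Otherwise, correctly labeled key addresses have $P_0$-mass at least $w/2$. While at most $r$ of them have been seen, the next observation gives a new one with probability at least $w/2-rw/|\mathbb F|\ge w/4$.

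By the Chernoff bound, the first sample contains $r+1$ distinct correctly labeled key addresses, except with probability at most

$$e^{-mw/32}\le\frac{32}{mw}\le\frac{32\ell_1}m.$$

These points determine $\Psi$, and hence $Q$. This proves (5).

*Step 5: conclusion.* Put $x=m/n\ge\alpha^{-2}$. Since $2\ln x\le3x^{1/4}$,

$$\frac{\ell\,(64+2\ln(m+1))}m\le\frac{\Lambda\ell}{n}x^{-3/4}\le\frac{\Lambda\ell}n\alpha^{3/2}.$$

Together with (3) and (5), this proves the claim for $A_1$. Next, $h\ge1024$ and $t\le\ln h$ imply

$$\frac{\Lambda\ell_0}n=\frac{4\Lambda}{h^2}\le\frac{4(69+8\ln^2h)}{h^2}\le\frac12.\tag{6}$$

The claim for $A_0$ follows from (3), (4) and (6). ∎

### C.3 Proof of Lemma 11

Put $k=N/n$.

*Step 1: the prior.* For each non-root node $v$, draw $U_v$ uniformly from $[0,8\pi]$, and set $p_v=\sin^2(\min\{U_v,\pi/2\})$. Given these, draw all entries $X_{c,v}\sim\mathrm{Bernoulli}(p_v)$ independently. Draw all leaf symbols, pads and coefficients $g_i$ uniformly and independently. This defines a random distribution $Q$.

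We have $\Pr(p_v<1)=1/16$. By Hoeffding's inequality, the probability that some node has more than $b/8$ children with $p_v<1$ is at most $2b^{t-1}e^{-b/128}\le0.01$. Hence $Q\in\mathcal Q_{t,h,r}$ with probability at least $0.99$.

The observed addresses are independent of all parameters. In both cases of the lemma, given the addresses, the observed key labels are independent of $\theta_{\mathrm{root}}$ and of all $U_v$. For $Q^\circ$ this is clear. For $Q$ with $N\le r$, it holds because a uniform polynomial of degree less than $r$ takes independent uniform values at any $r$ distinct points. We can therefore treat the two cases together.

Let $\widehat P=M(S)$. For a leaf $v$, put $Y_v=\min\{1,\widehat P(v,y_v)/\pi_t\}$. For an internal node $u$, let $Y_u$ be the average of $Y_v$ over its children. Then

$$\mathrm{TV}(\widehat P,Q)\ge\sum_{v\ \mathrm{leaf}}\big(\pi_t-\widehat P(v,y_v)\big)_+=\tfrac12(1-Y_{\mathrm{root}}).\tag{7}$$

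Let $\mathbb E^u$ denote expectation in the modified experiment where $U_v=0$ for every non-root node $v$ on the path from the root to $u$, including $u$. Thus $\mathbb E^{\mathrm{root}}=\mathbb E$. Under $\mathbb E^u$, no message of a proper ancestor of $u$ depends on $\theta_u$.

*Step 2: leaves.* Under $\mathbb E^v$ for a leaf $v$, the data are independent of $y_v$ unless the address $v$ is observed. Therefore

$$\mathbb E^vY_v\le N\pi_t+\frac1{|\mathbb F|\pi_t}\le\frac{k}{2h^2}+0.01\le0.011.\tag{8}$$

*Step 3: internal nodes.* We show that every internal node $u$ satisfies

$$\mathbb E^uY_u\le\frac1b\sum_{v\ \text{child of}\ u}\mathbb E^vY_v+\frac{2^{17}k^2}{h^2}.\tag{9}$$

Work under $\mathbb E^u$. Below, $v$ ranges over the children of $u$, and $c$ ranges over the buckets of $u$. Let $N_c$ be the number of observations in bucket $c$. If their coordinates are $z_1,\dots,z_{N_c}$, their labels can be written as

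$$a'_c+(z_i-z_1)m_c,\qquad\text{where }a'_c=a_c+z_1m_c.$$

The variables $a'_c$ are uniform and are independent of the rows and of the $U_v$.

Condition on all observed addresses and key labels, all leaf symbols, the rows and pads of all nodes other than $u$, and the variables $a'_c$. This does not change the joint law of the $U_v$ and the rows of $u$. The dataset is now a function of the rows $X_c$ with $c\in C=\{c:N_c\ge2\}$. Changing $X_c$ changes at most $N_c-1$ observations. Each $Y_v$ is a fixed function of the output of $M$. Until the end of this step, expectations are conditional.

Put $G_v(x)=\mathbb E[Y_v\mid U_v=x]$. This function is smooth on $[0,\pi/2]$ and constant on $[\pi/2,8\pi]$. For $0<U_v<\pi/2$, the derivative with respect to $U_v$ of the log-likelihood of $X_{c,v}$ is

$$\xi_{c,v}=\frac{2(X_{c,v}-p_v)}{\sqrt{p_v(1-p_v)}}.$$

Given $U_v$, it has mean zero and variance $4$. Define $\zeta_{c,v}=(8\pi-U_v)\,\xi_{c,v}$ for $0<U_v<\pi/2$, and $\zeta_{c,v}=0$ otherwise. Then $\mathbb E\zeta_{c,v}^2\le16\pi^2$. Moreover,

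$$\mathbb EY_v-G_v(0)=\int_0^{\pi/2}\frac{8\pi-x}{8\pi}\,G'_v(x)\,\mathrm dx=\sum_{c\in C}\mathbb E[Y_v\zeta_{c,v}].$$

With $W_c=\sum_vY_v\zeta_{c,v}$, we get

$$\sum_v\big(\mathbb EY_v-G_v(0)\big)=\sum_{c\in C}\mathbb EW_c.\tag{10}$$

Fix $c\in C$. Replace $X_c$ by an independent copy given the $U_v$, and let $Y'_v$ be computed from the output of $M$ on the resulting dataset. Put $W'_c=\sum_vY'_v\zeta_{c,v}$, where $\zeta_{c,v}$ still refers to the original row. Given the $U_v$ and the $Y'_v$, the variables $\zeta_{c,v}$ are independent and centered. Hence $\mathbb E|W'_c|\le4\pi\sqrt b$.

Now apply (1) to the positive part of $W_c$, conditionally on the $U_v$, the rows and the copy. This function of the output is bounded by $\sum_v|\zeta_{c,v}|$, whose mean is at most $4\pi b$. Since $\delta=h^{-2}=b^{-1/2}$,

$$\mathbb EW_c\le8\pi\sqrt b\,e^{N_c-1}\le4\pi\sqrt b\,N_c(N_c-1)\,e^{N_c-1}.\tag{11}$$

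We now remove the conditioning. The mean of $G_v(0)$ is $\mathbb E^vY_v$. If $u$ has depth $j$, then $N_c$ is binomial with mean

$$\lambda=\frac{N\pi_j}{B_j}=\frac{512k}{n\pi_j}\le1.$$

Consequently,

$$\mathbb E\big[N_c(N_c-1)e^{N_c-1}\big]\le e\,\lambda^2e^{(e-1)\lambda}\le16\lambda^2.$$

Also $B_j\lambda^2=512k^2$. Substituting (11) in (10) and dividing by $b$ gives an error term of at most

$$\frac{4\pi\cdot16\cdot512\,k^2}{\sqrt b}\le\frac{2^{17}k^2}{h^2}.$$

This proves (9).

*Step 4: conclusion.* Apply (9) at each of the $t$ depths, and then apply (8). Since $k\le h/(2^{10}\sqrt t)$,

$$\mathbb EY_{\mathrm{root}}\le0.011+\frac{2^{17}tk^2}{h^2}\le0.136.$$

By (7), $\mathbb E\,\mathrm{TV}(\widehat P,Q)\ge0.432$. The event $Q\notin\mathcal Q_{t,h,r}$ contributes at most $0.01$. Hence some member of the class has expected error greater than $0.4$. ∎

### C.4 Proof of Theorem 9

In both parts, put $D=4n$. Then $1/D\le h^{-2}$, so Lemma 11 applies to $(1,1/D)$-private estimators.

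*(a)* Take $t=\lceil\log_2K\rceil+2$ and $r=0$, and let $h$ be a large power of two. Then $\ell_1=\ell_0$. By (6), the estimator $A_1$ of Lemma 10 shows that the agnostic complexity is at most $D$.

On data from $Q^\circ$, an obliviously $(1/4,K)$-robust estimator has expected error at most $1/4+Kw\le3/8$. If it is private, Lemma 11 gives

$$N>\frac{nh}{2^{10}\sqrt t}=\frac{n^{1+1/(4t-2)}}{2^{10}\sqrt t}.$$

For large $h$, this exceeds $D^{1+1/(4t)}$. Since $4t\le4\log_2K+12$, part (a) follows.

*(b)* Let $t$ be large, and take $h=4^{t+4}$ and $r=2^{\lfloor t/3\rfloor}n$. Then $r\le nh/(2^{10}\sqrt t)\le b^t$, and $\Lambda=O(t^2)$.

For $\alpha\ge16w$, the estimator $A_0$ is obliviously $(\alpha,35)$-robust. For $\alpha<16w$, the same holds for $A_1$ once $t$ is large, because

$$\frac{\Lambda\ell_1}n\alpha^{3/2}\le8\Lambda\,2^{t/3}\sqrt w\,\alpha\le\alpha.$$

Thus the agnostic complexity is at most $D$.

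By Lemma 11, a private estimator with expected error at most $0.4$ on uncontaminated data needs $N>r=2^{\lfloor t/3\rfloor-2}D$. Finally, $\log_2D=8t^2+O(t)$ and $\sqrt8/10<1/3$. Hence $r\ge D\,2^{\sqrt{\log_2D}/10}$ for large $t$. ∎

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[3] S. B. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.

[4] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.

[5] H. Asi, J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

[6] H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. NeurIPS, 2024.

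[7] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.

[8] I. Aden-Ali, H. Ashtiani, G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT, 2021.

[9] M. Afzali, H. Ashtiani, C. Liaw. Agnostic private density estimation for GMMs via list global stability. ALT, 2025.

[10] M. Bun, G. Kamath, A. Mouzakis, V. Singhal. Not all learnable distribution classes are privately learnable. arXiv:2402.00267.

[11] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

[12] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.

[13] T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. ICML, 2025.

[14] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR 2, 2002.

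[15] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[16] E. Cohen et al. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv preprint, 2023.

[17] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.

[18] G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

[19] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[20] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[21] A. Shamir. How to share a secret. Communications of the ACM 22, 1979.

[22] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13, 1985.

[23] T. Kanamori, K. Yokoyama, T. Kawashima. Robust estimation for kernel exponential families with smoothed total variation distances. arXiv preprint, 2024.
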